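Claude

*Autonomous unpublished manuscript*

UDC 519.85

MATHEMATICS

# THE MEAN-SQUARE DERIVATIVE OF THE MAXIMIZER UNDER JOINTLY CONVEX CONSTRAINTS

**Abstract.** A continuous concave function plus a Gaussian linear term is maximized over the parallel sections of a finite-dimensional convex compact set. We find the exact upper bound for the expected weighted integral of the squared derivative of the maximizer along a segment of parameters. We also show that, for almost every linear term, the maximizer is unique at all interior parameter values if there are at most two parameters, and that this can fail for three. Related regularity theorems are proved, under a Slater condition, for $C^2$ data that are concave or affine in the inner variable only.

This note is concerned with the operator $P$ in Sotskov's problem [1]: minimize $\varphi(y,x)$ subject to $x=P(y)$. Here $P(y)$ maximizes $\psi(y,\cdot)$ on a set defined by an equation and an arbitrary family of jointly convex inequalities. Sotskov never differentiates $P$. He assumes that it is single-valued and continuous, and in his Theorem 2 he adds two hypotheses: a) the increments of $\varphi$ in $x$ are bounded by those of $\psi$; b) the linearized inner problem is solvable.

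We ask what derivative $P$ has by itself, and how large that derivative can be. The main answer is Theorem 2, which gives an exact constant for jointly concave problems in finite dimensions. For example, let a random linear function be maximized over the sections, $-1\le y\le1$, of a convex compact set whose sections are nonempty and lie in the unit ball of $\mathbb R^d$. Then

$$\mathbf E\int_{-1}^1(1-|y|)\,|P'(y)|^2\,dy\le 2d,$$

and $2d$ cannot be lowered.

For strongly concave $\psi$ and nonsmooth constraints, the standard estimate is Hölder continuity of order $1/2$ [2]. Even with finitely many smooth constraints, $P$ need not be Lipschitz [3]; see [4] for a recent account. Theorem 3 replaces the Hölder estimate by an exact description. In the jointly concave case, the theory of monotone operators [5, 6] gives differentiability almost everywhere and bounded variation for almost every linear perturbation. The local, qualitative part of Theorem 2 is close to that theory; the point of the theorem is the exact constant, valid on every segment up to its ends.

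For a linear objective and one parameter, $P$ traces a shadow boundary. Lengths of shadow boundaries were studied in [7, 8]. Theorem 1 belongs to the circle of results on boundary segments parallel to a fixed subspace [9, 10], and its cases $n\le2$ are close to that work.

**Problem (1), (2).** Let $y\in\mathbb R^n$ and $x\in\mathbb R^d$. The inequalities $f_\alpha(y,x)\le0$ of [1] enter only through the set $C$ that they define. We assume that $C$ is nonempty, convex and compact. Given a map $H$ with finite-dimensional range, put

$$\mathfrak M(y)=\{x\mid (y,x)\in C,\ H(y,x)=0\},\qquad D=\{y\mid\mathfrak M(y)\ne\emptyset\}.$$

For $c\in\mathbb R^d$ consider

$$v(c,y)=\max_{x\in\mathfrak M(y)}[\psi(y,x)+c\cdot x].\tag{1}$$

Let $S(c,y)$ be the set of maximizers. When it is a single point, we denote that point by $P_c(y)$, and we write $P=P_0$. The outer problem is to find

$$\min_y\varphi(y,P_c(y)).\tag{2}$$

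We distinguish two cases.

*The convex case.* The map $H$ is affine and is absorbed into $C$. The function $\psi$ is continuous and jointly concave on $C$. No constraint qualification is imposed.

*The regular case.* The maps $\psi,H$ are of class $C^2$, with $\psi$ concave in $x$ and $H$ affine in $x$. We work near a *regular point* $y_0$: the map $H'_x$ is onto at $y_0$, and $H(y_0,x_0)=0$ for some $(y_0,x_0)\in\operatorname{int}C$. This corresponds to the case $K(0)\ne\emptyset$ of [1].

In both cases $v(\cdot,y)$ is convex with subdifferential $S(c,y)$. Thus, for each $y\in D$, we have $P_c(y)=\nabla_cv(c,y)$ for almost every $c$.

In the convex case $v$ is also concave in $y$, hence locally Lipschitz on $\mathbb R^d\times\operatorname{int}D$, and the graph of $S$ is closed there. Consequently uniqueness at an interior point implies the stability assumed in [1].

Throughout, $Q\subset\mathbb R^d$ is a convex compact set containing all $\mathfrak M(y)$, and

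$$h(c)=\max_{x\in Q}c\cdot x,\qquad R=\max_{x\in Q}|x|.$$

The symbol $\mathbf E$ denotes expectation over a standard Gaussian vector $c$, and $\mathcal H^s$ is Hausdorff measure.

We use F. Riesz's criterion: a continuous map $p$ on an interval belongs to $W^{1,2}$ if and only if the dyadic sums $\sum|\Delta p|^2/\Delta t$ are bounded, and then they increase to $\int|p'|^2$. Other standard facts of real analysis can be found in [11, 12].

We first determine where $P_c$ is defined. Let $N_c$ be the set of $y\in\operatorname{int}D$ for which $S(c,y)$ has more than one point.

**Theorem 1.** *In the convex case, for almost every $c$, the set $N_c$ is empty if $n\le2$, and $\mathcal H^{n-2}(N_c)=0$ if $n\ge3$. For every $n\ge3$ there is a problem with $d=2$ and $\psi=0$ in which $N_c$ has Hausdorff dimension at least $n-2$ for all $c$ in a nonempty open set.*

The proof combines Minty's change of variables (see [6]) with a covering argument of the Morse–Sard type [13, 14]. The example follows Whitney's idea [15].

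*Proof.* Adding a dummy parameter, we may assume $n\ge2$. Fix an index $i$, rationals $a<b$ and a closed cube $B\subset\operatorname{int}D$. Let $T$ be the set of pairs $(c,y)$, $y\in B$, such that $S(c,y)$ contains a point with $x_i\le a$ and a point with $x_i\ge b$. This set is closed, and countably many such sets cover all cases of nonuniqueness.

The sections $T_c$ are compact, so the condition $\mathcal H^{n-2}(T_c)=0$ defines a $G_\delta$ set of $c$. By Fubini's theorem we may fix all coordinates of $c$ except $\tau=c_i$, and restrict $\tau$ to a compact interval.

Take $(\tau,y),(\tau',y')\in T$ with $\tau\le\tau'$. Let $-q,-q'$ be supergradients of $v$ in the parameter at these points. Then

$$v(\tau,y)+b(\tau'-\tau)\le v(\tau',y)\le v(\tau',y')-q'\cdot(y-y'),$$

$$v(\tau',y')-a(\tau'-\tau)\le v(\tau,y')\le v(\tau,y)-q\cdot(y'-y).$$

Addition gives $(b-a)|\tau-\tau'|\le(q-q')\cdot(y-y')$. For $z=y+q$ and $z'=y'+q'$ we obtain

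$$|y-y'|^2+2(b-a)|\tau-\tau'|\le|z-z'|^2.$$

The points $z$ form a compact set $F\subset\mathbb R^n$. On $F$ both $y$ and $\tau$ are therefore functions of $z$. The first is Lipschitz, and $|\tau(z)-\tau(z')|\le L|z-z'|^2$ for a constant $L$.

Consider the grid cubes of side $r$ that meet $F$. Divide each into $m^n$ equal subcubes, and call it *full* if all its subcubes meet $F$. In a full cube any two points of $F$ are joined by a chain in $F$ with at most $m$ steps, each of length at most $2\sqrt n\,r/m$. The oscillation of $\tau$ there is at most $4nLr^2/m$.

In the remaining cubes the oscillation is at most $nLr^2$. Their total volume is at most $m^n$ times the volume of $\{z\mid0<\operatorname{dist}(z,F)\le\sqrt n\,r\}$, which tends to zero with $r$. Letting first $r\to0$ and then $m\to\infty$, we find that

$$r^{n-2}\sum\operatorname{osc}\tau\to0\qquad(r\to0).$$

Let $\nu_r(\sigma)$ be the number of cubes meeting $\{z\in F\mid\tau(z)=\sigma\}$. Then $\int r^{n-2}\nu_r(\sigma)\,d\sigma\to0$. By Fatou's lemma almost every level set is $\mathcal H^{n-2}$-null. So is its Lipschitz image $T_c$. For $n=2$ this means that $T_c$ is empty.

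Now let $n\ge3$. Put

$$m_j=2^{j+3},\qquad M_j=(2m_{j+1})^2,\qquad r_0=1,\qquad r_j=r_{j-1}/(2m_j).$$

Starting from $[0,1]^n$, retain in each cube of side $r_{j-1}$ exactly $m_j^n$ cubes of side $r_j$, at mutual distances at least $r_j$. Label them $0,\dots,M_j-1$, using each label $m_j^{n-2}/16$ times. On the resulting Cantor set $G$ define

$$\gamma(t)=\sum_j\frac{\ell_j(t)}{M_1\cdots M_j},$$

where $\ell_j(t)$ is the label at stage $j$. If $s,t$ are first separated at stage $j$, then

$$|\gamma(s)-\gamma(t)|\le(M_1\cdots M_{j-1})^{-1}=(r_j/r_1)^2\le L|s-t|^2,\qquad L=r_1^{-2}.$$

For $\tau\in[0,1]$ the level set $\gamma^{-1}(\tau)$ contains all points with a certain sequence of labels. The uniform measure on these points gives a cube of stage $j$ mass at most $r_j^{\,n-2-o(1)}$. Since $r_{j+1}=r_j^{1+o(1)}$, the mass distribution principle gives $\dim\gamma^{-1}(\tau)\ge n-2$.

The function

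$$g(y,\xi)=\max_{t\in G}[\gamma(t)\xi+L(2t\cdot y-|t|^2)]$$

is convex. It equals $L|y|^2+\gamma(y)\xi$ when $y\in G$ and $|\xi|\le1$. For large $A$, take

$$C=\{(y,x)\mid y\in[-2,2]^n,\ |x_1|\le1,\ g(y,x_1)\le x_2\le A\}.$$

If $c=\lambda(\tau,-1)$ with $\lambda>0$ and $0<\tau<1$, then $N_c\supset\gamma^{-1}(\tau)$. ∎

Let $\mathcal F$ be the class of finite convex functions on $\mathbb R^d$ whose gradients lie in $Q$. For $f\in\mathcal F$ put

$$\mathcal I(f)=\mathbf E\,[\,|\nabla f|^2-2hf\,].$$

**Assertion 1.** *If $f,g\in\mathcal F$ and $f\le g$, then $\mathcal I(g)\le\mathcal I(f)$.*

*Proof.* After mollification both functions are smooth, have bounded Hessians and satisfy the same hypotheses. Gaussian integration by parts gives

$$\mathbf E[|\nabla g|^2-|\nabla f|^2]=\mathbf E\big[(g-f)\big(c\cdot\nabla(f+g)-\Delta(f+g)\big)\big]\le2\,\mathbf E[(g-f)h].$$

The mollification is removed by dominated convergence. ∎

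A similar integration by parts underlies the reverse Poincaré inequality of [16]. For $\omega\ge0$ define

$$\mathcal E(Q,\omega)=2\,\mathbf E[h^2-|\nabla h|^2]+2\omega\,\mathbf Eh+\max_{x\in Q}\mathbf E|\nabla h-x|^2.\tag{3}$$

**Theorem 2.** *In the convex case let $0\le\psi\le\omega$ on $C$. Let $y(t)$, $-1\le t\le1$, be an affine parametrization of a segment in $D$, possibly lying on its boundary. For almost every $c$, the map $t\mapsto P_c(y(t))$ is defined everywhere and is locally absolutely continuous on $(-1,1)$. Moreover,*

$$\mathbf E\int_{-1}^1(1-|t|)\Big|\frac d{dt}P_c(y(t))\Big|^2dt\le\mathcal E(Q,\omega).\tag{4}$$

*For every nonempty convex compact $Q$ and every $\omega\ge0$, the supremum of the left side over all such problems equals $\mathcal E(Q,\omega)$. Finally, $P_c\in W^{1,2}_{\rm loc}(\operatorname{int}D)$ for almost every $c$.*

*Proof.* Restrict the problem to the segment, so that $n=1$ and $D=[-1,1]$. By Theorem 1, $P_c$ is defined and continuous on $(-1,1)$ for almost every $c$. Put

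$$u(t)=\mathcal I(v(\cdot,t))=\mathbf E[\,|P_c(t)|^2-2h(c)v(c,t)\,].$$

Apply Assertion 1 to the inequality $(1-\theta)v(\cdot,s)+\theta v(\cdot,t)\le v(\cdot,(1-\theta)s+\theta t)$. Expanding the square gives

$$\theta(1-\theta)\,\mathbf E|P_c(s)-P_c(t)|^2\le(1-\theta)u(s)+\theta u(t)-u((1-\theta)s+\theta t).\tag{5}$$

Thus $u$ is convex. Denote the measure $u''$ on $(-1,1)$ by $\mu$. Divide (5) by $\theta(1-\theta)$, and add the limits as $\theta\to0$ and as $\theta\to1$. The result is

$$\frac{\mathbf E|P_c(s)-P_c(t)|^2}{t-s}\le\tfrac12\,\mu((s,t)),\qquad-1<s<t<1.$$

Multiply by $\min(1-|s|,1-|t|)$ and sum over the dyadic intervals of length $2^{-j}$ that do not touch $\pm1$. For fixed $c$ the sums increase with $j$. Monotone convergence and Riesz's criterion give local absolute continuity and

$$\mathbf E\int(1-|t|)|P_c'|^2dt\le\frac12\int(1-|t|)\,d\mu\le\frac{u(1)+u(-1)}2-u(0).\tag{6}$$

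If $x\in\mathfrak M(t)$, then $c\cdot x\le v(c,t)\le h(c)+\omega$. By Assertion 1 the right side of (6) is at most

$$\max_{x\in Q}\mathcal I(c\cdot x)-\mathcal I(h+\omega).\tag{7}$$

Since $\mathbf E[h(c)\,c]=\mathbf E\nabla h$, the quantity (7) equals (3). This proves (4).

Now apply (4) to the segments parallel to the axes in a cube contained in $D$. Fubini's theorem and the characterization of Sobolev functions by absolute continuity on lines give the last statement of the theorem.

It remains to prove exactness. The quantity (3) is continuous under approximation of $Q$ by inscribed polytopes, because the gradients of their support functions converge almost everywhere. So let $Q$ be a polytope with vertices $x^1,\dots,x^N$, and let $x^0$ attain the maximum in (7).

Take $\varepsilon<1/2$ and *distinct* numbers $t_1,\dots,t_N\in(-\varepsilon,\varepsilon)$. Let $C$ be the convex hull of the points $(\pm1,x^0)$ and $(t_i,x^i)$. Let $\psi$ be the least concave function on $C$ that is at least $0$ at the first two points and at least $\omega$ at the others. It is piecewise affine, and $0\le\psi\le\omega$.

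The function $v(c,\cdot)$ is the least concave majorant of the points

$$(\pm1,\ c\cdot x^0),\qquad(t_i,\ c\cdot x^i+\omega).$$

It is affine between consecutive nodes, and so is $P_c=\nabla_cv$ for almost every $c$. Hence $u$ is continuous and piecewise quadratic, with $u''=2\,\mathbf E|P_c'|^2$ between the nodes. The only loss in (6) thus comes from the atoms of $\mu$.

Let $\delta_i(c)\ge0$ be the drop in the slope of $v(c,\cdot)$ at $t_i$. This is a Lipschitz function of $c$, and the jump of $P_c'$ at $t_i$ is $-\nabla\delta_i(c)$. On the open set $\{\delta_i>0\}$ the majorant has a corner at $t_i$. There $v(c,t_i)=c\cdot x^i+\omega$, and so $P_c(t_i)=x^i$. On $\{\delta_i=0\}$ we have $\nabla\delta_i=0$ almost everywhere. Therefore

$$\mu(\{t_i\})=2\,\mathbf E[h\delta_i-x^i\cdot\nabla\delta_i]=2\,\mathbf E[(h-c\cdot x^i)\delta_i]=2\,\mathbf E[(h+\omega-v(c,t_i))\delta_i].$$

Put $b(c)=\omega+R|c|$. Since $|v|\le b$, the slopes of $v(c,\cdot)$ on $[-1/2,1/2]$ are at most $4b$ in absolute value. In particular $\delta_i\le8b$. Also $v(c,t_j)=h(c)+\omega$ for some $j$, so

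$$0\le h(c)+\omega-v(c,t)\le8\varepsilon b(c),\qquad|t|\le\varepsilon.$$

It follows that each of the $N$ atoms is $O(\varepsilon)$, and that $u(0)\to\mathcal I(h+\omega)$ as $\varepsilon\to0$. Since $u(\pm1)=\mathcal I(c\cdot x^0)$, the left side of (4) tends to (7). ∎

**Remark 1.** By the classical expressions for the intrinsic volumes $V_1,V_2$ through the support function [17], the first two terms of (3) are

$$\frac2\pi V_2(Q)+\sqrt{\frac2\pi}\,\omega V_1(Q).$$

For $\omega=0$, direct computation gives $\mathcal E=2d$ for the unit ball and $\mathcal E=2d+4d(d-1)/\pi$ for the cube $[-1,1]^d$.

**Remark 2.** For an exceptional $c$, the maximizer can be any continuous function $p:[-1,1]\to[-1,1]$. Put

$$\beta_0(r)=\min\big(4,\ \inf\{|s-t|^2\mid|p(s)-p(t)|\ge r\}\big),\qquad\beta(r)=\tfrac12\int_0^r\beta_0.$$

Then $\beta$ is convex, positive for $r>0$, and $\beta(|p(s)-p(t)|)\le|s-t|^2$. On $C=[-1,1]^2$, the jointly concave function

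$$\psi(y,x)=-\max_{|t|\le1}\,[2ty-t^2+\beta(|x-p(t)|)]$$

has $P_0=p$.

We pass to the regular case, where $v$ need not be concave in $y$. Under strong concavity no perturbation is needed.

**Theorem 3.** *In the regular case there is a closed ball $U$ about $y_0$, depending only on the constraints, with the following property. Suppose that $\psi(y,x)+\kappa|x|^2/2$ is concave in $x$ for some $\kappa>0$. Then there are a convex function $w$ and a bounded map $q$ on $U$ such that*

$$|P(s)-P(t)|^2\le w(s)-w(t)-q(t)\cdot(s-t),\qquad s,t\in U.\tag{8}$$

*Consequently $P$ is absolutely continuous on every segment in $U$, with $\int|P'|^2\le\sup|q|$ in arc length. It belongs to $W^{1,2}(\operatorname{int}U)$ and is differentiable almost everywhere.*

*Conversely, let a map $p$ from a closed ball $U$ to $\mathbb R^d$ satisfy (8) with bounded $q$. Then $p$ consists of the first $d$ components of $P$ for a problem with $x\in\mathbb R^{d+1}$, $\psi=-|x|^2$, no equation, and all interior points of $U$ regular. For $n=1$ these maps $p$ are exactly the maps of class $W^{1,2}$.*

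*Proof.* Consider the affine maps $\Lambda_t(y,x)=(y-t,H(t,x))$. The map $\Lambda_{y_0}$ is onto and vanishes at an interior point of $C$. Hence $\Lambda_t(C)$ contains a fixed ball about zero for all $t$ in some ball $U$.

Put $z_t=(t,P(t))$. The function

$$\zeta\mapsto\max\{\psi'_x(z_t)(x-P(t))\mid(y,x)\in C,\ \Lambda_t(y,x)=\zeta\}$$

is concave on $\Lambda_t(C)$, bounded uniformly in $t$, and zero at $\zeta=0$. Its supergradients $(\xi_t,\lambda_t)$ at zero are therefore uniformly bounded, and

$$\psi'_x(z_t)(x-P(t))\le\xi_t\cdot(y-t)+\lambda_t\cdot H(t,x),\qquad(y,x)\in C.\tag{9}$$

Write $\Delta=P(s)-P(t)$ and $e=|s-t|^2+|s-t||\Delta|$. Since $H(z_s)=0$, Taylor's formula and strong concavity give

$$H(t,P(s))=-H'_y(z_t)(s-t)+O(e),$$

$$\psi(z_s)-\psi(z_t)\le\psi'_y(z_t)(s-t)+\psi'_x(z_t)\Delta-\tfrac\kappa2|\Delta|^2+O(e).$$

Use (9) at $(y,x)=z_s$ and absorb the product $|s-t||\Delta|$ into the two squares. With a constant $M$ and bounded vectors $a_t$ we obtain

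$$\psi(z_s)-\psi(z_t)\le a_t\cdot(s-t)+M|s-t|^2-\tfrac\kappa4|\Delta|^2.$$

This is (8) with

$$w(t)=\tfrac4\kappa\big(M|t|^2-\psi(z_t)\big),\qquad q(t)=\tfrac4\kappa(2Mt-a_t).$$

Inequality (8) itself shows that $w$ is convex. The bound for $q$ depends only on the constraints, on $\kappa$, and on bounds for the first two derivatives of $\psi$ on $U\times Q$.

Interchanging $s,t$ in (8) and adding gives $2|\Delta|^2\le(q(s)-q(t))\cdot(s-t)$. Hence $P$ is continuous, and its Riesz sums along any segment are at most $\sup|q|$. This gives both Sobolev statements.

By Aleksandrov's theorem, for almost every $t$ the right side of (8) is $O(|s-t|^2)$ as $s\to t$. Stepanov's theorem then gives differentiability almost everywhere.

For the converse, (8) shows that $w$ is Lipschitz and $p$ is bounded. Replace $w$ by $w+|t|^2$ and $q$ by $q+2t$. This allows us to add $|s-t|^2$ to the left side of (8). For large $L$ put

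$$\eta(t)=\sqrt{L^2+2w(t)-|p(t)|^2},\qquad x(t)=(p(t),\eta(t)).$$

If $L$ is large enough, then $|\eta(s)-\eta(t)|^2\le|p(s)-p(t)|^2+|s-t|^2$. Hence

$$x(t)\cdot(x(s)-x(t))=w(s)-w(t)-\tfrac12|x(s)-x(t)|^2\ge q(t)\cdot(s-t).$$

Define $C$ by the conditions $y\in U$, $|x|\le3L$ and

$$x(t)\cdot(x-x(t))\ge q(t)\cdot(y-t)\qquad\text{for all }t\in U.$$

Then $x(y)$ is feasible, and the inequality with $t=y$ shows that it is the feasible point of least norm. At $x=(0,2L)$ all the left sides equal $L^2+O(1)$. This gives regularity.

Finally let $n=1$ and $p\in W^{1,2}$. The uncentered Hardy–Littlewood maximal function $m$ of $|p'|$ lies in $L^2$, and $m\ge|p(s)-p(t)|/|s-t|$ between $s$ and $t$. Thus (8) holds with $w''=2m^2$ and $q=w'$. ∎

In particular, for $n=1$ and $\varphi\in C^1$, the functions $\varphi(y,P(y))$ arising from strongly concave regular problems are, locally, exactly the functions of class $W^{1,2}$. Without strong concavity the following remains true.

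**Theorem 4.** *In the regular case fix a segment in $U$. For almost every $c$, the map $P_c$ is defined almost everywhere on this segment and has finite variation on the set where it is defined. The variation is locally integrable in $c$. Jumps can occur for a nonempty open set of $c$.*

*Proof.* Let $J_y(z)$ maximize $\psi(y,x)+z\cdot x-|x|^2/2$ on $\mathfrak M(y)$. The map $J_y$ is the gradient of a convex function, is $1$-Lipschitz, and takes values in $Q$. The first-order conditions give

$$x\in S(c,y)\iff x=J_y(c+x).\tag{10}$$

By Theorem 3, $J$ is jointly continuous, so the graph of $S$ is closed. By the same theorem, the variation of $y\mapsto J_y(z)$ on the segment is bounded uniformly for bounded $z$. We claim that

$$\int_{|c|\le a}|P_c(s)-P_c(t)|\,dc\le\int_{|z|\le a+R}|J_s(z)-J_t(z)|\,dz.\tag{11}$$

Mollify $(1-\theta)J_s+\theta J_t$ at scale $\varepsilon$, multiply by $1-\varepsilon$, and call the result $J^\theta$. The map $z\mapsto c=z-J^\theta(z)$ is a diffeomorphism of $\mathbb R^d$. Its derivative $A$ is symmetric, with eigenvalues in $[\varepsilon,1]$.

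Put $p^\theta(c)=z-c=J^\theta(z)$. Then $\partial_\theta p^\theta=A^{-1}\partial_\theta J^\theta$ and $\|A^{-1}\|\det A\le1$. Changing variables and integrating over $\theta\in[0,1]$, we get

$$\int_{|c|\le a}|p^1-p^0|\,dc\le\int_{|z|\le a+R}|J^1-J^0|\,dz.$$

As $\varepsilon\to0$, the maps $J^0,J^1$ converge uniformly to $J_s,J_t$. By (10), $p^0(c)\to P_c(s)$ and $p^1(c)\to P_c(t)$ for almost every $c$. This proves (11).

Sum (11) over the dyadic partitions of the segment. By monotone convergence, the variation of $P_c$ over the dyadic points is locally integrable in $c$. Since the graph of $S$ is closed, including the other points of uniqueness does not increase the variation. By Fubini's theorem, the points of uniqueness have full measure in the segment for almost every $c$.

For the last statement take $\psi=yx$ and $C=[-1,1]^2$. Then $P_c(y)=\operatorname{sgn}(y+c)$. ∎

We can now write a necessary condition in problem (2) without hypotheses a) and b). It has the form of Clarke's gradient rule [18], although the function being minimized need not be Lipschitz.

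At a point $z=(y,P_c(y))$, let $\overline K$ be the intersection of the tangent cone to $C$ with $\ker H'(z)$. Put $\overline K(\bar y)=\{\bar x\mid(\bar y,\bar x)\in\overline K\}$.

**Theorem 5.** *Let $\varphi,\psi\in C^1$, and assume one of the following:*

1. *the hypotheses of the first part of Theorem 3 hold, $c=0$, and $y^*=y_0$;*
2. *the problem is convex, $n\le2$, $y^*\in\operatorname{int}D$, and $c$ lies outside a null set that does not depend on $\varphi$ or $y^*$.*

*Then, for almost every $y$ near $y^*$ and every $\bar y$, the vector $P_c'(y)\bar y$ maximizes $(\psi'_x(z)+c)\cdot\bar x$ on $\overline K(\bar y)$. Thus hypothesis b) holds at almost every point near $y^*$.*

*If $y^*$ is a local minimum in (2), then, for every sufficiently small ball $V$ about $y^*$ and every null set $N$,*

$$0\in\overline{\operatorname{co}}\,\{\varphi'_y(z)+\varphi'_x(z)P_c'(y)\mid y\in V\setminus N\}.\tag{12}$$

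*Proof.* By Theorems 1–3, $P_c$ is continuous and of class $W^{1,2}$ near $y^*$. It is therefore approximately differentiable almost everywhere. At such a point the whole subspace $\{(\bar y,P_c'(y)\bar y)\}$ consists of tangent vectors to the graph of $P_c$, so it lies in the convex cone $\overline K$. Hence

$$\overline K(\bar y)=P_c'(y)\bar y+\overline K(0).$$

Inequality (9) shows that $(\psi'_x(z)+c)\cdot\bar x\le0$ on $\overline K(0)$. In the convex case (9) is obtained in the same way, with $\psi+c\cdot x$ in place of $\psi$ and without $H$. This proves the first statement.

The vectors in (12) are values of the weak gradient of $\Phi(y)=\varphi(y,P_c(y))$. If (12) fails, there is a vector $\bar y$ with $\nabla\Phi\cdot\bar y\le-1$ almost everywhere in $V$. Mollification and the continuity of $\Phi$ then give $\Phi(y^*+t\bar y)\le\Phi(y^*)-t$ for small $t>0$. This contradicts minimality. ∎

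**Example.** The exponent 2 in Theorem 2 cannot be improved, even after discarding a null set of $c$. Let $\Theta\ge0$ be increasing, with $\Theta(\sigma)/\sigma^2\to\infty$ as $\sigma\to\infty$. We construct a convex problem with $n=1$, $d=2$, $\psi=0$ and $D=[-1,1]$ in which

$$\int_0^{1/2}\Theta(|P_c'(y)|)\,dy=\infty\qquad\text{for almost every }c.$$

The body is a convex version of the Schwarz lantern.

Choose rapidly increasing integers $k_j$, and put $\tau_j=2^jk_j^{-2}$ and $\sigma_j=2^{-j}k_j$. In $(0,1/2)$ take disjoint intervals of lengths $3\tau_j$, divided into thirds by nodes $y_{j0},\dots,y_{j3}$. To these four nodes assign, in order:

- the unit disc $B$;
- an inscribed regular $k_j$-gon;
- the same polygon rotated through $\pi/k_j$;
- the disc $B$ again.

Interpolate linearly in the sense of Minkowski addition, and use $B$ outside the intervals. Call the resulting sets $G(y)$, and put

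$$\mathfrak M(y)=G(y)+r(y)B,\qquad r(y)=40-5\sum_{j\ge1}2^{-j}\sum_{i=0}^3|y-y_{ji}|.$$

Then $r>0$ and $|r'|\le20$ on $[-1,1]$.

On unit vectors, the support functions of the $j$th pair of polygons lie in $[1-5k_j^{-2},1]$. The slope in $y$ of the support function of $G(y)$ therefore jumps by at most $10\cdot2^{-j}$ at $y_{ji}$. The corresponding term of $r$ compensates for this jump. Thus the support function of $\mathfrak M(y)$ is a uniformly convergent sum of continuous concave functions of $y$, and the graph of $\mathfrak M$ is convex and compact.

For almost every $c$, the maximum on each polygon is attained at a single vertex. The vertices of one polygon of the $j$th pair are at distance at least $2/k_j$ from those of the other. On the middle third of the $j$th interval, therefore, $|P_c'|\ge2\sigma_j-20$.

Choose $k_j$ so large that $\sigma_j\ge20$ and $\Theta(\sigma_j)\ge2^j\sigma_j^2$. Since $\tau_j\sigma_j^2=2^{-j}$, each middle third contributes at least 1 to the integral, which therefore diverges.
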